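# A complexity dichotomy for the exact computation of distributional measures in soft clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional measures compare two soft clusterings by propagating their uncertainty through a base measure defined on hard clusterings. In this article, we determine when the resulting expectations can be computed exactly in polynomial time, the number of clusters being part of the input. We consider all base measures that depend only on the contingency table and take rational values with a common denominator of polynomial length. The *order* of such a measure is the least $t$ for which it is a sum of terms involving at most $t$ clusters of each clustering. Assuming a non-uniform hypothesis on the hardness of counting cliques, we prove that a polynomial-time computable base measure has a polynomial-time expectation on pairs of fuzzy clusterings if and only if its order is bounded. The Rand index has order one, while the expected adjusted Rand index and the expected partition distance are #P-hard. Furthermore, for every metric in the class considered, both the lower and the upper expectation for evidential clusterings are #P-hard under non-uniform reductions. This holds even when one clustering is hard and all focal sets of the other have two elements. These results answer questions left open by Campagner, Ciucci and Denœux.

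*Key words:* Soft clustering, Evidential clustering, Validation, Counting complexity, Möbius transform

## 1. Introduction

A *hard clustering* places each object in a single cluster, whereas a *soft clustering* [18] also records how uncertain this placement is. Fuzzy clustering describes the uncertainty by a probability distribution over the clusters, rough clustering by a set of possible clusters, and evidential clustering [9] by a mass function, which covers both cases.

To validate a soft clustering, one compares it with a ground truth or with another clustering. Campagner, Ciucci and Denœux [2] proposed a general construction for this task, called *distributional measures*. Each soft clustering is read as a mass function over hard clusterings, and the two mass functions are propagated through a base measure $d$, such as the Rand index. The outcome is summarized by a lower and an upper expectation, which coincide for fuzzy clusterings.

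These expectations are sums of exponentially many terms. For fuzzy clusterings and the Rand index, the sum nevertheless has a closed form [2, Proposition 3.3]. The authors asked which other base measures behave in this way, and whether tractability extends to evidential clusterings [2, Section 6]. They also left open the general complexity of the two expectations [2, Section 3.2]. A general answer has to account for cancellations: an arbitrary base measure contributes exponentially many coefficients of arbitrary signs, and these might combine into an easy expression, as they do in the determinant.

In this article, we show that this does not happen. We consider all rational base measures that depend only on the contingency table (see Section 2.1), and we give three contributions. First, we introduce the *order* of a base measure, which counts how many clusters interact in it, and we compute the expectation of every efficiently computable measure of bounded order in polynomial time. Second, we prove the converse for pairs of fuzzy clusterings: every measure of unbounded order can be used to count cliques, and every measure of polynomially large order can be used to compute permanents. The reductions are non-uniform, and they yield a complete dichotomy under a corresponding hypothesis on clique counting. Finally, we deduce that for evidential clusterings no metric in this class is tractable, for either expectation, unless the polynomial hierarchy collapses. All hardness results concern exact computation with an unbounded number of clusters.

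The article proceeds as follows. Section 2 collects definitions and related work. Section 3 states the dichotomy and gives the algorithm, and Section 4 contains the reductions. Section 5 treats specific indices and evidential clusterings, and Section 6 concludes.

## 2. Background and Related Work

We fix the notation for clusterings in Section 2.1, recall distributional measures in Section 2.2, and review the relevant complexity theory in Section 2.3.

### 2.1. Background on Clustering

Let $X$ be a set of $n$ objects and $\Omega$ a set of $k$ labels. A hard clustering is a map $C:X\to\Omega$. We allow unused labels, and we also write $C$ for the induced partition of $X$. For partitions, $P\le C$ means that every block of $P$ lies in a block of $C$. The partition into singletons is denoted by $\bot$. A block is *proper* if it has at least two objects, and $\mathrm{pb}(P)$ is the number of proper blocks of $P$.

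A *comparison measure* $d$ assigns, for each $n$, a real number to each pair of partitions of $X$, and is unchanged when the same permutation of $X$ is applied to both. Equivalently, $d$ depends only on the contingency table $(n_{ij})$, up to the order of its rows and columns. We call $d$ *rational* if there are positive integers $D_n$ such that $D_n$ and all values of $D_nd$ are integers of length polynomial in $n$. The Rand index [19], the adjusted Rand index [14] and the partition distance [8] are rational comparison measures.

**Remark.** The variation of information [16] is not rational. Its values are, however, rational combinations of the logarithms of the primes up to $n$, which are linearly independent over $\mathbb Q$. If exact computation means returning these coefficients, our results apply to it as well. The algorithm works coefficient by coefficient. In the reductions one selects, for each $n$, a coefficient in which the relevant value of the transform (2) below is nonzero.

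### 2.2. Distributional Measures

An evidential clustering $M$ gives each object $x$ a mass function $m_x$ on the nonempty subsets of $\Omega$. We assume that it is specified by listing the focal sets and their rational masses. Drawing a focal set $R(x)$ independently for each object yields a random rough clustering $R$. A hard clustering $C$ is *compatible* with $R$ if $C(x)\in R(x)$ for all $x$. For independent draws $R_1,R_2$ from $M_1,M_2$, the expectations of [2] are

$$\underline{\mathbb E}(d_M)=\mathbb E\big[\min d(C_1,C_2)\big],\qquad \overline{\mathbb E}(d_M)=\mathbb E\big[\max d(C_1,C_2)\big],\tag{1}$$

where $C_1,C_2$ range over the hard clusterings compatible with $R_1,R_2$.

In a fuzzy clustering all focal sets are singletons, so that each object has a probability vector $\mu_x$ on $\Omega$. Both quantities in (1) then equal $\mathbb E(d_F)=\mathbb E[d(C_1,C_2)]$, all labels being drawn independently.

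For the Rand index, $\mathbb E(d_F)$ is identified in [2] with the index of Frigui et al. [12]. Sums over the cells of the contingency table have also been averaged under the permutation model by Romano et al. [20]. On the negative side, [2, Theorem 3.4] asserts NP-hardness of the bounds for rough clusterings. The argument given there writes the problem as a 0/1 program, but does not reduce a hard problem to it, and we do not use that statement.

### 2.3. Counting Complexity

Computing the permanent of a 0/1 matrix is #P-complete under polynomial-time Turing reductions [23]. A reduction is *non-uniform* if it receives an advice string of polynomial length that depends only on the size of the instance. If a problem that is #P-hard under such reductions has a polynomial-time algorithm, then the polynomial hierarchy collapses [15].

To locate the exact boundary of polynomial time, we use the following hypothesis.

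**(H)** *For every $c$ there is $\kappa$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^c$ counts the $\kappa$-cliques of $N$-vertex graphs.*

This is the non-uniform, almost-everywhere form of $\mathrm{FPT}\ne\#\mathrm W[1]$ [11]. It holds, for instance, if 3-colorability of $v$-vertex graphs requires circuits of size $2^{\Omega(v)}$ for all large $v$. The almost-everywhere form is used because a base measure may be complicated only for a sparse set of values of $n$.

The closest earlier classifications are the dichotomy of Curticapean for immanants [4], and that of Curticapean, Dell and Marx for linear combinations of homomorphism counts [5]. Polynomials invariant under row and column permutations have been classified with respect to *symmetric* circuits by Dawar, Pago and Seppelt [7]. Conditional lower bounds for general circuits have recently been studied for homomorphism polynomials [10] and monomial symmetric polynomials [1]. To our knowledge, these results do not cover the arbitrary linear combinations that arise here.

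We borrow several techniques. Modular arithmetic is used as in [23]. Section 4.2 uses an elementary form of the highest weight argument of representation theory [13], together with the hardness of the fermionant [17, 22]. Section 4.3 isolates one term of a linear combination, in the spirit of [5], and encodes cliques in a graph minor, in the spirit of [6].

## 3. A Dichotomy for Fuzzy Clusterings

In this section, we define the parameter that governs the complexity of $\mathbb E(d_F)$, state the classification and prove its algorithmic part.

### 3.1. The Order of a Comparison Measure

Just as a belief function is determined by its mass function, a comparison measure is determined by its Möbius transform [21]. This is the unique function $K$ such that

$$d(C_1,C_2)=\sum_{P\le C_1}\ \sum_{Q\le C_2}K(P,Q).\tag{2}$$

Like $d$, it is invariant under simultaneous permutations of the objects.

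**Definition 3.1.** The *order* $t(n)$ of $d$ is the largest value of $\max\{\mathrm{pb}(P),\mathrm{pb}(Q)\}$ over the pairs with $K(P,Q)\neq0$. It is $0$ if there is no such pair.

The order has a direct interpretation in terms of clusters.

**Proposition 3.1.** *Let $t\ge1$. The order of $d$ is at most $t$ iff there is a function $\varphi$ such that*

$$d(C_1,C_2)=\sum_{B_1,\dots,B_t\in C_1}\ \sum_{B'_1,\dots,B'_t\in C_2}\varphi(B_1,\dots,B_t,B'_1,\dots,B'_t).$$

*Proof.* By Möbius inversion on subsets, every $\varphi$ is a linear combination of the functions $\prod_i1[U_i\subseteq B_i]\prod_j1[U'_j\subseteq B'_j]$, with nonempty $U_i,U_j'$. Moreover,

$$\sum_{B_1,\dots,B_t\in C}\ \prod_i1[U_i\subseteq B_i]=1[P\le C],$$

where $P$ is the finest partition in which each $U_i$ lies within a block. The partitions arising in this way are exactly those with $\mathrm{pb}(P)\le t$. The claim follows from the uniqueness of $K$. □

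**Example 3.1.** Any sum, over the cells of the contingency table, of a function of $n_{ij}$ and the two corresponding cluster sizes has order at most one. This includes the Rand index, the mutual information and the variation of information. By Proposition 3.1, the order of a product is at most the sum of the orders. Hence the $r$-th powers of these measures have order at most $r$.

### 3.2. The Classification

In the following statement, "with advice" means with a string of length polynomial in $n$ that depends on $d$, $n$ and the parameter $m$ or $\kappa$, but not on the instance. The oracle returns $\mathbb E(d_F)$ for two fuzzy clusterings of $n$ objects.

**Theorem 3.1.** *Let $d$ be a rational comparison measure of order $t=t(n)$.*

1. *Given $t$ and access to the values of $d$, one can compute $\mathbb E(d_F)$ in time $(nk)^{O(t^2+1)}$ times a polynomial in the input length.*
2. *If $t\ge20m^4$, then the permanent of any $m\times m$ 0/1 matrix can be computed in time $n^{O(1)}$, with advice and the oracle.*
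3. *There is an absolute constant $\epsilon>0$ with the following property. For every $\kappa\geq 2$ there is $t_\kappa$ such that, if $t\ge t_\kappa$, the $\kappa$-cliques of any graph with $\lfloor n^\epsilon\rfloor$ vertices can be counted in time $f(\kappa)n^{O(1)}$, with advice and the oracle. The exponent does not depend on $\kappa$.*

*Proof of statement 1.* For $C:X\to\Omega$ and $S\subseteq\Omega$, let $C^S$ be the partition that keeps the clusters with labels in $S$ and splits all other clusters into singletons. If $\mathrm{pb}(P)\le t$, then the function $u(S)=1[P\le C^S]$ is either zero or of the form $1[T\subseteq S]$ with $|T|\le t$. Möbius inversion on subsets gives

$$u(\Omega)=\sum_{|T|\le t}\sum_{S\subseteq T}(-1)^{|T\setminus S|}u(S)=\sum_{|S|\le t}c_Su(S),\qquad c_S=\sum_{j=0}^{t-|S|}(-1)^j\binom{k-|S|}{j}.$$

Applying this identity to both arguments in (2), we obtain

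$$d(C_1,C_2)=\sum_{|S|,|S'|\le t}c_Sc_{S'}\,d(C_1^S,C_2^{S'}).$$

The value $d(C_1^S,C_2^{S'})$ is determined by the contingency table in which the labels outside $S$ are pooled into one row and those outside $S'$ into one column. There are at most $(n+1)^{(t+1)^2}$ such tables. As the objects are independent, the distribution of the table can be computed by adding the objects one at a time. It remains to sum over at most $(k+1)^{2t}$ pairs $(S,S')$. □

Statements 2 and 3 are proved in Section 4. They have the following consequence.

**Corollary 3.1.** *Let $d$ be a rational comparison measure.*

- *Assume (H), and assume that $d$ is computable in polynomial time. Then $\mathbb E(d_F)$ is computable in polynomial time iff the order of $d$ is bounded.*
- *If $t(n)\ge n^\delta$ for some $\delta>0$ and all large $n$, then computing $\mathbb E(d_F)$ is #P-hard under non-uniform reductions.*

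*Proof.* The second claim follows from statement 2. For the first, the proof of statement 1 works with any upper bound on the order, so bounded order gives polynomial time. Conversely, suppose that the order is unbounded and that $\mathbb E(d_F)$ has a polynomial-time algorithm. For each $\kappa$, statement 3 applies to infinitely many $n$. Replacing the oracle by the algorithm, we obtain circuits of size $N^c$ that count $\kappa$-cliques for infinitely many $N$, with $c$ independent of $\kappa$. This contradicts (H). □

In particular, all moments of fixed degree of the measures in Example 3.1 can be computed in polynomial time. For fixed $k$, the distribution of the whole contingency table can be computed in polynomial time, so it is essential for hardness that $k$ is part of the input.

## 4. Hardness Reductions

We first show that the oracle can evaluate sums with signed weights (Section 4.1). We then use such sums to compute permanents (Section 4.2) and to count cliques (Section 4.3).

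### 4.1. Signed Weights

For a function $h$ on the nonempty subsets of $X$, put $h(P)=\prod_{B\in P}h(B)$, and define

$$Z(h,h')=\sum_{P,Q}K(P,Q)\,h(P)\,h'(Q).$$

For a family of vectors $\mu=(\mu_x)_{x\in X}$, let $h^\mu(B)=\sum_\omega\prod_{x\in B}\mu_x(\omega)$. If $\mu$ is a fuzzy clustering, then $h^\mu(P)=\Pr(P\le C)$. Hence, by (2), two fuzzy clusterings $\mu,\nu$ satisfy

$$\mathbb E(d_F)=Z(h^\mu,h^\nu).\tag{3}$$

We call $h$ *explicit* if it is given as a list of terms

$$h(B)=\sum_r w_r\,1[|B|=s_r]\prod_{x\in B}u_r(x)$$

with integer data. The indicator of a single set is one such term. Also, $h^\mu$ is explicit whenever $\mu$ is integral.

**Lemma 4.1.** *Given $D_n$ and the oracle, $Z(h,h')$ can be computed in polynomial time for explicit $h,h'$. If $h'=h^T$ for a hard clustering $T$, then the second clustering in every query can be taken to be $T$.*

*Proof.* The number $D_nZ(h,h')$ is an integer of polynomial length. By the Chinese remainder theorem, it suffices to compute it modulo polynomially many primes $p>n$ of polynomial size.

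The matrix $(\alpha^s)_{1\le\alpha,s\le n}$ is invertible modulo $p$. Thus $1[|B|=s]$ is, modulo $p$, a linear combination of the functions $\alpha^{|B|}$. It follows that $h(B)\equiv\sum_r\tilde w_r\prod_{x\in B}\tilde u_r(x)$, with polynomially many terms and all data in $\{1,\dots,p\}$. Using $\tilde w_r$ labels for the $r$-th term, we obtain positive integer vectors $u_x$ with $h\equiv h^u$.

Let $c_x$ be the sum of the entries of $u_x$. Then $\mu_x=u_x/c_x$ is a fuzzy clustering, and $h^u(P)=h^\mu(P)\prod_xc_x$ for every $P$. We treat $h'$ in the same way, or leave it unchanged if $h'=h^T$, and apply (3). □

### 4.2. Reduction from the Permanent

The simplest source of hardness is a set of interchangeable objects that lie in different blocks.

**Lemma 4.2.** *Let $g(P)=\sum_QK(P,Q)h'(Q)$. Suppose that $y_1,\dots,y_m$ lie in distinct proper blocks $B_1,\dots,B_m$ of a partition $P$, and that $g$ is invariant under permutations of these objects. For every integer $m\times m$ matrix $W$, one can construct an explicit $h$ with $Z(h,h')=g(P)\operatorname{per}(W)$.*

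*Proof.* Give weight $W_{rs}$ to the set $(B_r\setminus\{y_r\})\cup\{y_s\}$, weight $1$ to each remaining block of $P$, and weight $0$ to all other sets. The sets $B_r\setminus\{y_r\}$ are nonempty. Therefore every partition of nonzero weight arises from $P$ by a unique permutation of $y_1,\dots,y_m$, and $g$ equals $g(P)$ on all these partitions. □

When no such set is available, we will obtain the *fermionant*, which up to sign is

$$\operatorname{per}_z(V)=\sum_\sigma z^{\mathrm{cyc}(\sigma)}\prod_iV_{i\sigma(i)}$$

for a negative integer $z$. Here $\mathrm{cyc}(\sigma)$ is the number of cycles of the permutation $\sigma$. The value $z=-1$ gives the determinant, up to sign, and the proof will have to avoid it. For the other values, Lemma A.1 in the appendix reduces $m\times m$ permanents to $\operatorname{per}_z$ on matrices of size $3m^2+2m$.

*Proof of Theorem 3.1, statement 2.* Exchanging the arguments of $d$ if necessary, choose $P_0$ with proper blocks $B_1,\dots,B_t$ such that $K(P_0,\cdot)$ is not identically zero. Pick distinct $y_r,y'_r\in B_r$, and let $Y$ be the set of these $2t$ objects. Let $\mathcal O$ be the orbit of $P_0$ under permutations of $Y$.

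*Step 1: a multilinear form.* For vectors $\nu_x\in\mathbb Q^n$, put $g_\nu(P)=\sum_QK(P,Q)h^\nu(Q)$. Let $Q_0$ be minimal with $K(P_0,Q_0)\ne0$. If $\nu$ encodes the hard clustering $Q_0$, then $g_\nu(P_0)=K(P_0,Q_0)\neq0$. We fix the vectors $\nu_x$, $x\notin Y$, at these values, and let the others vary.

For vectors $\mu_y\in\mathbb Q^Y$, $y\in Y$, define a set function $q_\mu$ as follows. If $B\cap Y$ consists of two objects $y,y'$, then

$$q_\mu(B)=\sum_{r:\ B_r\setminus Y=B\setminus Y}\big(\mu_y(y_r)\mu_{y'}(y'_r)+\mu_y(y'_r)\mu_{y'}(y_r)\big).$$

Set $q_\mu(B)=1$ if $B$ is a singleton block of $P_0$, and $q_\mu(B)=0$ in all remaining cases. The support of $q_\mu$ has polynomial size, and $q_\mu(P)\neq0$ implies $P\in\mathcal O$. Define

$$\Theta\big((\mu_y,\nu_y)_{y\in Y}\big)=Z(q_\mu,h^\nu)=\sum_{P\in\mathcal O}q_\mu(P)\,g_\nu(P).$$

By Lemma 4.1, we can evaluate $\Theta$ on integer arguments. It is linear in each $\mu_y$ and each $\nu_y$, and is invariant under permuting the $2t$ pairs $(\mu_y,\nu_y)$. Taking the $\mu_y$ to be suitable distinct unit vectors, we see that every $g_\nu(P)$ with $P\in\mathcal O$ is a value of $\Theta$ with second components $\nu_y$. In particular, $\Theta\ne0$.

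*Step 2: an extremal argument list.* Write $(a,b)^\ell$ for $\ell$ copies of the pair $(a,b)$. Among the sequences $\lambda_1\ge\lambda_2\ge\dots$ of positive integers with sum $2t$ for which

$$\theta_0=\Theta\big((a_1,b_1)^{\lambda_1},(a_2,b_2)^{\lambda_2},\dots\big)\ne0\tag{4}$$

for some vectors $a_i,b_i$, choose the lexicographically largest. Since (4) is a polynomial of degree at most $n$ in each coordinate, the entries of the vectors can be taken in $\{0,\dots,n\}$. These data form part of the advice. They divide $Y$ into *groups* of sizes $\lambda_i$. From now on, $\nu$ denotes the family with $\nu_y=b_i$ on the $i$-th group.

Maximality has the following consequence.

**(V)** *$\Theta$ vanishes whenever its first components can be divided into sets of equal vectors whose sizes, in decreasing order, are lexicographically larger than $\lambda$. The same holds for the second components.*

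Indeed, with those components fixed, $\Theta$ is symmetric and multilinear in the other components within each set. By maximality, it vanishes when these are also equal within each set. By polarization, it vanishes identically.

By (4), there is $P\in\mathcal O$ with $g_\nu(P)\ne0$. Each proper block of $P$ contains exactly two objects of $Y$.

*Step 3: a large group.* Suppose that $\lambda_1\ge2m$. The first group meets at least $m$ proper blocks of $P$, and $g_\nu$ is invariant under permutations of this group. Lemmas 4.1 and 4.2 then give the permanent.

*Step 4: many groups of equal size.* Suppose now that $\lambda_1<2m$. We claim that two objects $y,y'$ forming groups of size one cannot share a block of $P$. If they did, $g_\nu(P)$ would be a symmetric bilinear function of $\nu_y,\nu_{y'}$. By (V), it would vanish when $\nu_y=\nu_{y'}$, and hence always.

Thus at most $t$ groups have size one, and the other groups cover at least $t\ge20m^4$ objects. There are therefore at least $10m^3$ groups of size at least two, and some size $\ell\ge2$ is shared by at least $5m^2$ of them. Select $N=3m^2+2m$ groups of size $\ell$, and renumber them $1,\dots,N$.

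For a map $\sigma:\{1,\dots,N\}\to\{1,\dots,N\}$, let $\theta(\sigma)$ be the value of (4) after replacing one copy of $(a_i,b_i)$ by $(a_{\sigma(i)},b_i)$, for every $i\le N$. If $\sigma$ is not a permutation, then some $a_j$ occurs more than $\ell$ times, while all groups of size greater than $\ell$ are intact. Hence $\theta(\sigma)=0$ by (V).

Now let $\sigma$ be a permutation with a fixed point $i$, and let $j\ne i$. The argument list of $\theta(\sigma)$ contains $(a_i,b_i)^\ell$ and $(a_{\sigma(j)},b_j)$. Replace the second component of these $\ell+1$ pairs by $b_i+\varepsilon b_j$. By (V), the result vanishes for every $\varepsilon$. Its coefficient of $\varepsilon$ gives

$$\theta(\sigma)+\ell\,\theta(\sigma')=0,$$

where $\sigma'(j)=i$, $\sigma'(i)=\sigma(j)$, and $\sigma'$ agrees with $\sigma$ elsewhere. In other words, inserting a fixed point into another cycle multiplies $\theta$ by $-1/\ell$. Every permutation is obtained from the identity by such insertions, so

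$$\theta(\sigma)=\theta_0\,(-\ell)^{\mathrm{cyc}(\sigma)-N}.$$

Finally, given an $N\times N$ matrix $V$, replace one copy of $(a_i,b_i)$ in (4) by $(\sum_jV_{ij}a_j,b_i)$, for every $i\le N$. By multilinearity, the value of $\Theta$ is then $\theta_0(-\ell)^{-N}\operatorname{per}_{-\ell}(V)$. Since $\ell\ge2$, Lemma A.1 applies with $z=-\ell$. Multiplying the matrix of that lemma by $\ell$ makes it integral, and we recover the permanent. □

### 4.3. Reduction from Clique Counting

If the order grows very slowly, the permanents obtained above are too small to imply intractability. In that case, however, many objects are interchangeable, and they can be used to represent the vertices of a graph.

Fix $\kappa\geq 2$, let $L=L(\kappa)$ be the constant of Lemma 4.4 below, and assume that $L\le t\le n^{1/4}$. Exchanging the arguments of $d$ if necessary, choose $P,Q$ with $K(P,Q)\neq0$, $\mathrm{pb}(P)=t$ and $\mathrm{pb}(Q)\le t$.

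The *parts* of a partition are its proper blocks and its *residual part*, the set of objects in singleton blocks. Parts of $P$ and parts of $Q$ are always regarded as distinct. There are parts $\pi_0$ of $P$ and $\rho_0$ of $Q$ such that

$$|\pi_0\cap\rho_0|\ge n/(t+1)^2\ge\sqrt n/4.$$

Choose $L$ proper blocks $p_1,\dots,p_L$ of $P$, called *centers*, and two objects in each. Whenever a proper block of $Q$ contains exactly one of the chosen objects, choose a second object of that block. Let $A$ be the resulting set, so that $|A|\le4L$, and put $Y=A\cup(\pi_0\cap\rho_0)$. We assume that $n$ is large enough for $|Y|\ge8L$.

Let $I$ and $J$ be disjoint copies of $A$, whose elements we call *slots*. The part $\pi(i)$ of a slot $i$ is the part containing its object, taken in $P$ if $i\in I$ and in $Q$ if $i\in J$. Each center $p_r$ has two designated slots $i_r,i'_r\in I$. Each proper block of $Q$ that has a slot has at least two.

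An injection $\phi:I\to Y$ can be regarded as a map on $A$ and extended to a permutation of $Y$. Let $P_\phi$ be the image of $P$ under this permutation. It does not depend on the extension, because $Y\setminus A\subseteq\pi_0$. Define $Q_\psi$ similarly for an injection $\psi:J\to Y$.

By invariance, $K(P_\phi,Q_\psi)$ depends only on the matching

$$\sigma=\{(i,j)\in I\times J:\phi(i)=\psi(j)\},$$

and we denote it by $g(\sigma)$. The function $g$ is not identically zero, and it is invariant under permutations of the slots of any one part.

**Lemma 4.3.** *Give each part $\pi$ a set $\Xi_\pi$ of at most $n$ values, with a single value for residual parts. Give each slot $i$ a function $w_i:Y\times\Xi_{\pi(i)}\to\{0,1\}$. Then*

$$\Sigma=\sum_{\phi,\psi}K(P_\phi,Q_\psi)\sum_{\xi\in\prod_\pi\Xi_\pi}\ \prod_{i\in I}w_i\big(\phi(i),\xi_{\pi(i)}\big)\prod_{j\in J}w_j\big(\psi(j),\xi_{\pi(j)}\big)\tag{5}$$

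*can be computed in time $2^{O(L)}n^{O(1)}$ with the oracle.*

*Proof.* Introduce a variable $z_i$ for each slot. For a part $\pi$ of $P$ and $\xi\in\Xi_\pi$, define

$$u_{\pi,\xi}(x)=\begin{cases}1[x\in\pi]&\text{if }x\notin Y,\\[2pt] 1[\pi=\pi_0]+\sum_{i:\,\pi(i)=\pi}z_i\,w_i(x,\xi)&\text{if }x\in Y.\end{cases}$$

Let $s_\pi=|\pi|$ for a proper block and $s_\pi=1$ for the residual part, and put

$$h(B)=\sum_\pi\sum_{\xi\in\Xi_\pi}1[|B|=s_\pi]\prod_{x\in B}u_{\pi,\xi}(x).$$

Define $h'$ in the same way from $Q$ and $\rho_0$.

In the expansion of $h(P')$, each block of the partition $P'$ is attributed to a part of $P$. An object outside $Y$ must be attributed to its own part. An object of $Y$ either selects a slot of the part to which it is attributed, or is attributed to $\pi_0$ and selects the constant term.

In the coefficient of $\prod_{i\in I}z_i$, each slot is selected exactly once, which defines an injection $\phi$. The objects attributed to $\pi$ then form the corresponding part of $P_\phi$, which has $|\pi|$ elements. The size conditions therefore force $P'=P_\phi$, with one value $\xi_\pi$ per part. The same reasoning applies to $h'$. Thus $\Sigma$ is the coefficient of $\prod_{i\in I\cup J}z_i$ in $Z(h,h')$.

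For each $S\subseteq I\cup J$, set $z_i=z$ on $S$ and $z_i=0$ elsewhere. The coefficient of $z^{2|A|}$ can be found by Lemma 4.1 and interpolation. Summing these coefficients with signs $(-1)^{2|A|-|S|}$ gives $\Sigma$. □

We next identify a term of (5) that is both nonzero and sufficiently connected. Let $\eta$ be the least size of a matching $\sigma$ with $g(\sigma)\neq0$.

A *grouping* is a partition of $I\cup J$ into *classes* of two kinds. A *one-sided* class is contained in $I$ or in $J$. A *balanced* class has as many slots in $I$ as in $J$. We require that the balanced classes contain $2\eta$ slots in total.

The *coefficient* of a grouping is the sum of $g(\sigma)$ over the matchings $\sigma$ that consist of a perfect matching within each balanced class. The *graph* of a grouping has the classes and the parts as vertices, and each slot is an edge from its class to its part.

**Lemma 4.4.** *If $L$ is large enough in terms of $\kappa$, there is a grouping with nonzero coefficient whose graph contains:*

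- *pairwise disjoint connected sets $R_1,\dots,R_\kappa,S_1,\dots,S_\kappa$, consisting of classes and proper blocks of $Q$;*
- *distinct centers $p_{uv}$, $1\le u,v\le\kappa$, such that $p_{uv}$ is adjacent to $R_u$ and to $S_v$.*

*Proof.* Call a center $p_r$ *doubled* by a matching if $i_r$ and $i'_r$ are matched to slots of the same part. Among the matchings of size $\eta$ with $g(\sigma)\ne0$, choose $\sigma$ with the fewest doubled centers. We start from the grouping whose classes are the pairs of $\sigma$ and the unmatched slots. Its coefficient is $g(\sigma)$.

Let $e_r$ be the part of $\sigma(i_r)$, or a special symbol $\varnothing$ if $i_r$ is unmatched. Define $e'_r$ similarly from $i_r'$. For large $L$, we can retain $\kappa^2$ centers with the following properties.

(a) Each of the sequences $(e_r)$ and $(e'_r)$ is constant or injective. An injective sequence takes only proper blocks as values.

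(b) If at least one sequence is injective, then either $e_r=e'_r$ for all $r$, or the two sequences have no common value.

(c) If $(e_r)$ is injective, there are slots $j^*_r\ne\sigma(i_r)$ in the blocks $e_r$ that are either all matched or all unmatched. The same holds for $(e'_r)$.

For (a), use twice the fact that a sequence of length $s^2$ has a constant or an injective subsequence of length $s$, and discard at most four further indices. For (b), if only one sequence is injective, discard at most one index. If both are injective, keep a half of the indices on which $e_r=e'_r$ always holds or never holds. Each $r$ has at most two indices $s\ne r$ with $e_r=e'_s$ or $e'_r=e_s$, so a third of these indices can be kept without such coincidences. Property (c) follows by the pigeonhole principle, since each of these blocks has at least two slots.

Index the retained centers by the pairs $r=(u,v)$.

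*Case 1: the sequences are injective and equal.* Let $R_u$ consist of the single class obtained by merging the pairs $\{i_{uv},\sigma(i_{uv})\}$ over all $v$. Let $S_v$ consist of the class obtained by merging the pairs $\{i'_{uv},\sigma(i'_{uv})\}$ over all $u$.

A matching $\sigma'$ contributing to the new coefficient matches $i_{uv}$ into some block $e_{uv'}$, and $i'_{uv}$ into some block $e_{u'v}$. These blocks coincide only if $v'=v$ and $u'=u$, that is, only if both slots keep their partners. All retained centers are doubled by $\sigma$, and the other centers are unaffected. Hence any $\sigma'\ne\sigma$ doubles fewer centers, so that $g(\sigma')=0$. The coefficient is still $g(\sigma)\neq0$.

*Case 2: all other situations.* We construct the sets $R_u$ one after another, keeping the coefficient nonzero. The sets $S_v$ are then constructed in the same way from the primed slots. By (a) and (b), these constructions modify disjoint families of classes and use distinct blocks.

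Fix $u$, and abbreviate $i_v=i_{uv}$, $e_v=e_{uv}$, $j_v=\sigma(i_{uv})$ and $j_v^*=j^*_{uv}$. There are four possibilities.

- *The sequence is constantly $\varnothing$.* Merge the slots $i_v$ into a one-sided class, and let $R_u$ consist of it. The coefficient does not change.

- *The sequence is a constant part.* Merge the classes $\{i_v,j_v\}$, and let $R_u$ consist of the result. Since $g$ is invariant under permutations of the $j_v$, the coefficient is multiplied by $\kappa!$.

- *The sequence is injective and the $j_v^*$ are unmatched.* Merge the $j_v^*$ into a one-sided class. Let $R_u$ consist of this class, the blocks $e_v$ and the classes $\{i_v,j_v\}$. The coefficient does not change.

- *The sequence is injective and the $j_v^*$ are matched.* We perform the following step for $v=2,\dots,\kappa$. At its start, the slots $j^*_{v-1},j_v,j^*_v$ lie in three balanced classes of size two. For a permutation $\tau$ of these three slots, let $\gamma(\tau)$ be the coefficient of the grouping obtained by applying $\tau$. Then $\gamma(\mathrm{id})\neq0$.

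  Let $\alpha$ be the transposition of $j^*_{v-1}$ and $j_v$, and $\beta$ the transposition of $j_v$ and $j^*_v$. Since $j_v$ and $j^*_v$ belong to the same part, $\gamma(\beta\tau)=\gamma(\tau)$ for all $\tau$. If we also had $\gamma(\alpha\tau)=-\gamma(\tau)$ for all $\tau$, then $(\alpha\beta)^3=\mathrm{id}$ would imply $\gamma=-\gamma$. Therefore $\gamma(\tau)+\gamma(\alpha\tau)\ne0$ for some $\tau$.

  Apply this $\tau$, and merge the classes of $j^*_{v-1}$ and $j_v$. The new coefficient is $\gamma(\tau)+\gamma(\alpha\tau)$, and $j^*_v$ still lies in a balanced class of size two, as the next step requires.

  At the end, the classes involved meet $J$ in $\{j_1\},\{j_1^*,j_2\},\dots,\{j^*_{\kappa-1},j_\kappa\},\{j^*_\kappa\}$. Together with the blocks $e_1,\dots,e_\kappa$, they form a path, which we take as $R_u$.

In each of the four cases, $i_v$ belongs to a class in $R_u$, so $p_{uv}$ is adjacent to $R_u$. □

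*Proof of Theorem 3.1, statement 3.* Suppose first that $t\le n^{1/4}$, and let $G$ be a graph with $N\le n^{1/3}$ vertices. The advice contains the choices made above, the grouping of Lemma 4.4 and its coefficient $\gamma\ne0$.

We assign sets of values to the vertices of the graph of the grouping. Each vertex in some $R_u$ or $S_v$ takes values in $V(G)$. The center $p_{uv}$ takes as values the pairs $(x,x')$ of vertices of $G$ that are equal if $u=v$, and adjacent if $u\ne v$. Every other vertex has a single value.

We also assign constraints to the edges. An edge inside $R_u$ or $S_v$ requires equal values at its ends. One edge from $p_{uv}$ to $R_u$ requires the value $x$ at its end in $R_u$, and one edge from $p_{uv}$ to $S_v$ requires the value $x'$ at its end in $S_v$. The other edges impose no constraint. An assignment satisfying all constraints is then the same as an ordered $\kappa$-clique of $G$.

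For an integer $0\le s\le8L$, reserve $s$ objects of $Y$ for each pair consisting of a class and one of its values. At most $64L^2N$ objects are needed. They are available if $t_\kappa$, and hence $n$, is large enough. Set $w_i(y,\xi)=1$ exactly when $y$ is reserved for the class of $i$, and the value of $y$ and the value $\xi$ satisfy the constraint on the edge $i$. Let $\Sigma(s)$ be the resulting sum (5).

In a nonzero term of this sum, $\sigma$ matches slots only within balanced classes, and $|\sigma|\ge\eta$. Thus $\sigma$ is a perfect matching within each balanced class. Given $\sigma$, the pair $(\phi,\psi)$ amounts to an ordered choice of $a_c$ distinct objects for each class $c$. Here $a_c=|c|/2$ for a balanced class, and $a_c=|c|$ for a one-sided class.

Fix the values of these objects, and let $a_{c,x}$ be the number of objects of class $c$ with value $x$. The number of choices is

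$$\prod_{c}\prod_x s(s-1)\cdots(s-a_{c,x}+1).$$

Consequently, $\Sigma(s)$ is a polynomial of degree at most $8L$. Each pair $(c,x)$ with $a_{c,x}>0$ contributes a factor $s$. Hence only the choices with a single value in each class contribute to the coefficient of $s^\Gamma$, where $\Gamma$ is the number of classes. For these choices the constraints do not depend on $\sigma$, and this coefficient equals

$$\gamma\cdot\prod_c(-1)^{a_c-1}(a_c-1)!\cdot\kappa!\cdot\#\{\kappa\text{-cliques of }G\}.$$

It can be computed by Lemma 4.3 and interpolation, which gives the number of cliques.

Suppose now that $t>n^{1/4}$. By statement 2, we can compute permanents of size $\Omega(n^{1/16})$, and hence, by padding with an identity matrix, all smaller ones. Counting $\kappa$-cliques, with $\kappa$ as part of the input, is in #P. By [23], it reduces to 0/1 permanents of size at most $N^{c_0}$, for an absolute constant $c_0\geq 1$. The choice $\epsilon=1/(17c_0)$ therefore covers both cases. □

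## 5. Applications

We first consider two common indices, for which no advice is needed, and then turn to evidential clusterings.

### 5.1. The Partition Distance and the Adjusted Rand Index

**Proposition 5.1.** *For the partition distance and for the adjusted Rand index, computing $\mathbb E(d_F)$ is #P-hard under ordinary polynomial-time Turing reductions. This holds even when the second clustering is hard and has at most two clusters.*

*Proof.* Let $n=2m$ with $m\ge2$, and let $P$ consist of the pairs $\{y_r,y'_r\}$, $r\le m$. We use a hard clustering $T$ in which all the $y_r$ lie in one cluster and all the $y'_r$ lie in one cluster. With $h'=h^T$, the function $g$ of Lemma 4.2 is the Möbius transform of $d(\cdot,T)$, and it is invariant under permutations of the $y_r$.

The partitions below $P$ form a Boolean lattice. Hence $g(P)=\Delta^mf(0)$, where $\Delta$ is the forward difference operator and $f(j)=d(C,T)$ for a partition $C$ that keeps $j$ of the pairs and splits the others.

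For the partition distance, let $T$ have a single cluster. Then

$$f(j)=\frac{n-2+1[j=0]}{n-1},\qquad g(P)=\frac{(-1)^m}{n-1}.$$

For the adjusted Rand index, let $T$ separate the $y_r$ from the $y'_r$. With $c=m(m-1)(2m-1)$, the defining formula [14] gives

$$f(j)=-\frac{2(m-1)j}{j+c},\qquad g(P)=\frac{(-1)^m\,2(m-1)\,c\,m!}{c(c+1)\cdots(c+m)}.$$

In both cases $g(P)\ne0$, and we may take $D_n=(n^4)!$. Lemmas 4.1 and 4.2 give the reduction. □

### 5.2. Evidential Clusterings

For fuzzy clusterings, tractability depends on the base measure. The next result shows that this distinction disappears for metrics as soon as ambiguity is allowed. The idea is that the minimum and the maximum in (1) define new comparison measures, whose order is always linear in $n$.

**Theorem 5.1.** *Let $d$ be a rational comparison measure that is nonnegative and vanishes exactly on pairs of equal partitions. Then computing $\underline{\mathbb E}(d_M)$ and computing $\overline{\mathbb E}(d_M)$ are both #P-hard under non-uniform reductions. This holds even when the second clustering is the hard clustering $\bot$ and all focal sets of the first have two elements.*

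*Proof.* For hard clusterings $C,C'$ with disjoint label sets, consider the rough clustering $R(x)=\{C(x),C'(x)\}$. Let $d^-(C,C')$ and $d^+(C,C')$ be the minimum and the maximum of $d(\cdot,\bot)$ over the hard clusterings compatible with $R$. Both are rational comparison measures.

Given fuzzy clusterings $\mu,\nu$ with disjoint label sets, define $M$ by $m_x(\{\omega,\omega'\})=\mu_x(\omega)\nu_x(\omega')$. Comparing $M$ with $\bot$, we have

$$\underline{\mathbb E}(d_M)=\mathbb E(d^-_F),\qquad\overline{\mathbb E}(d_M)=\mathbb E(d^+_F).$$

By Corollary 3.1, it suffices to show that $d^-$ and $d^+$ have order at least $(n-1)/2$ for $n\ge6$.

*The measure $d^-$.* Represent $(C,C')$ by the bipartite multigraph whose vertices are the blocks and whose edges are the objects. Then $d^-(C,C')=0$ iff the edges can be assigned injectively to their endpoints.

Take the multigraph formed by two vertices joined by three internally disjoint paths. Their lengths are $1,1,n-2$ if $n$ is odd, and $2,2,n-4$ if $n$ is even. It is bipartite and has $n$ edges and $n-1$ vertices, so $d^-(C,C')>0$.

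This multigraph has no cut vertex. Splitting any block into two therefore gives a connected multigraph with $n$ edges and $n$ vertices. Such a multigraph has a single cycle, and it admits an injective assignment: orient the cycle cyclically and all other edges away from it. Further splitting preserves the existence of an injective assignment.

Hence $d^-$ vanishes on every pair strictly below $(C,C')$, and its Möbius transform at $(C,C')$ equals $d^-(C,C')\ne0$. All $n-1$ blocks are proper, so one of $C,C'$ has at least $(n-1)/2$ proper blocks.

*The measure $d^+$.* Suppose that all proper blocks of $C$ and $C'$ are pairs. Regard these pairs as the edges of a graph $E$ on $X$, and suppose that $E$ is a disjoint union of paths. Every compatible hard clustering consists of a matching of $E$ and singletons. Conversely, every matching arises in this way: orient each path, and let each unmatched object take its label in the forward direction. Therefore

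$$d^+(C,C')=\Psi(\mathrm{mm}(E)),$$

where $\mathrm{mm}$ denotes the maximum size of a matching, and $\Psi(j)$ is the largest value of $d(\cdot,\bot)$ on partitions consisting of at most $j$ pairs and singletons.

Since $\Psi(0)=0<\Psi(1)$, the polynomial interpolating $\Psi$ on $\{0,\dots,\lfloor n/2\rfloor\}$ has some degree $\delta$ with $1\le\delta\le\lfloor n/2\rfloor$. Let $E$ consist of $\delta-1$ isolated edges and a path $E_0$ through the remaining $n-2\delta+2\geq 2$ objects. Put the isolated edges and the odd-numbered edges of $E_0$ in $C$, and the other edges in $C'$. Then $\mathrm{pb}(C)=\lfloor n/2\rfloor$.

The pairs below $(C,C')$ correspond to the subsets of $E$. Summing first over the isolated edges, we find that the Möbius transform of $d^+$ at $(C,C')$ is

$$\sum_{S\subseteq E_0}(-1)^{|E_0\setminus S|}\,(\Delta^{\delta-1}\Psi)(\mathrm{mm}(S)).$$

The function $\Delta^{\delta-1}\Psi$ is affine with nonzero slope. Moreover, $\mathrm{mm}(S)=\sum_U(-1)^{|U|-1}$, where $U$ ranges over the nonempty subpaths contained in $S$. This holds because a path with $r$ edges has matching number $r-(r-1)+(r-2)-\dots=\lceil r/2\rceil$. In the alternating sum over $S$, only $U=E_0$ survives. The transform thus equals the slope up to sign, and is nonzero. □

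In particular, the closed form for the Rand index in [2, Proposition 3.3] has no polynomial-time extension to evidential clusterings, unless the polynomial hierarchy collapses.

## 6. Conclusion

In this article, we classified the exact computation of distributional measures for rational base measures that depend only on the contingency table. For pairs of fuzzy clusterings, and under (H), an efficiently computable measure is tractable precisely when it is a sum of terms involving a bounded number of clusters. For evidential clusterings, both expectations are #P-hard under non-uniform reductions for every metric in this class. These results do not affect the additive sampling guarantees given in [2] for fuzzy clusterings.

Three problems seem to deserve further study: 1) Classifying the fuzzy case when one clustering is required to be hard, since our general reductions may use two fuzzy clusterings; 2) Determining the best dependence of the exponent of the running time on the order; 3) Obtaining a similar classification for the transport-theoretic measures of [3].

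## A. The Fermionant

For each fixed rational $z\notin\{0,-1\}$, the hardness of $\operatorname{per}_z$ is due to de Rugy-Altherre [22], extending Mertens and Moore [17]. In Section 4.2 the parameter may grow with $n$, so we include a reduction that is uniform in $z$. It uses a variant of the three-vertex gadget of [22].

**Lemma A.1.** *Let $z\ne0$ and let $W$ be an $m\times m$ matrix. One can construct a matrix $V$ of size $3m^2+2m$, whose entries are $0$, $1$, $-1/z$ or entries of $W$, such that*

$$\operatorname{per}_z(V)=(-z^2)^m(z^2+z)^{m^2-m}\operatorname{per}(W).$$

*The factor multiplying $\operatorname{per}(W)$ is nonzero if $z\ne-1$.*

*Proof.* We describe $V$ as a weighted directed graph, so that $\operatorname{per}_z(V)$ is a sum over its cycle covers, with a factor $z$ for each cycle.

Take vertices $l_1,\dots,l_m$ and $r_1,\dots,r_m$. For each pair $(i,j)$, add a gadget with three vertices $a,b,c$ and all nine arcs among them, loops included. These arcs have weight $1$, except for the loop at $c$, which has weight $-1/z$. Attach the gadget by four external arcs: $l_i\to a$ has weight $W_{ij}$, while $a\to l_i$, $r_j\to b$ and $b\to r_j$ have weight $1$.

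Fix the set of external arcs used by a cycle cover. The cover enters each gadget as often as it leaves it, so there are three possibilities.

- *One entry and one exit.* The routing inside the gadget does not affect the rest of the cover. If the entry and exit vertices coincide, the other two vertices contribute $z^2(-1/z)+z=0$. If they differ, the direct route with a loop at $c$ and the route through $c$ contribute $z(-1/z)+1=0$.
- *No entry.* The covers of $\{a,b\}$ have total weight $z^2+z$. The vertex $c$ either forms a loop, with factor $-1$, or is inserted after $a$ or after $b$. The contribution is $(z^2+z)(-1+2)=z^2+z$.
- *Two entries and two exits.* The cover contains the cycles $l_i\to a\to l_i$ and $r_j\to b\to r_j$, and the loop at $c$. The contribution is $-z^2W_{ij}$.

Thus only the covers in which every gadget is of the second or third kind contribute. Since each $l_i$ and each $r_j$ is covered exactly once, the gadgets of the third kind form a perfect matching. Summing over these matchings gives the formula. □
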